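\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Krylov accelerated time parallel Schwarz]{The worst-case convergence factor of the Krylov accelerated time parallel Schwarz method for linear-quadratic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{parallel-in-time methods, parallel Schwarz, weak scalability, optimal control, GMRES, Faber polynomials}
\subjclass[2020]{Primary 65M55; Secondary 49N10, 65F08, 65F10}

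\begin{abstract}
The time parallel Schwarz method is known to be weakly scalable for distributed control of the heat equation. For other problems it can diverge, and one then uses it as a preconditioner. We determine its worst-case convergence factor in that role for linear-quadratic tracking problems in Hilbert spaces, without symmetry, open-loop stability or commutation assumptions. Let $\Lambda\ge1$ bound the norm of the iteration matrix $T$, and let $K\ge2$ bound the norm of $(I-T)^{-1}$ on every time window. Over all such problems, the largest relative GMRES residual after $k$ steps lies between $\rho^k$ and $(9+3K(\Lambda-1))\rho^k$. Here $\rho<1$ is given by a conformal map, and $1/\log(1/\rho)$ equals $K\Lambda e^{\pi K(\Lambda-1)/2}$ up to absolute constants. The number of time intervals does not enter. The proof rests on a monotonicity property of the resolvent along the real axis. It follows that the accelerated method is weakly scalable, for every interval length, for all autonomous stabilizable and detectable systems with bounded control and observation operators. We also show that passivity makes the unaccelerated iteration stable for all parameters, and that it is necessary for this in two classes of finite-dimensional systems. Finally, for nonlinear problems satisfying uniform smoothness, stabilizability and second-order conditions, a fixed extrapolation of a nonoverlapping Robin variant converges locally, with rate and radius independent of the horizon.
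\end{abstract}

\maketitle

\section{Introduction}
Optimal control of evolution equations is used to regulate thermal processes, to damp vibrations and to stabilize flows. The optimality system couples a state equation running forward in time with an adjoint equation running backward, so that all time levels are unknown at once. On long horizons it is natural to distribute the time intervals over many processors.

Algorithms for this purpose are based on multiple shooting~\cite{Hein}, on coarse propagators~\cite{GKS}, or on domain decomposition in time~\cite{CL,GK,GL,Kwok,LL}. The simplest member of the last family is the time parallel Schwarz method (time PSM). Each interval receives the state from its left neighbor and the adjoint state from its right neighbor, and solves a local control problem. There is no overlap and no coarse space.

We call a method \emph{weakly scalable} if $k$ iterations reduce the residual by a factor $c\rho^k$, with $c$ and $\rho<1$ independent of the number $N$ of fixed-size intervals; see~\cite{CG} for this question in space. Lu and Vanzan~\cite{LV} gave the first such analysis of the time PSM. For the heat equation with distributed control and observation, they reduced the iteration to scalar modes, bounded its spectral radius below one uniformly in $N$, and located the limiting spectrum on two arcs. Without a reduction to modes, less is known. Kwok~\cite{Kwok} obtained rates for two intervals by energy estimates. For finite-dimensional controllable systems, Na, Shin, Anitescu and Zavala~\cite{NSAZ} and Zhao, Anitescu and Na~\cite{ZAN} proved rates independent of the horizon, provided that the intervals overlap sufficiently. Without overlap, iterations of this type may diverge. Heinkenschloss~\cite{Hein} observed this for block Gauss--Seidel methods in time, and found numerically that they are still effective preconditioners for Krylov methods. We know of no general analysis of such preconditioners as $N$ grows.

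A bound on the condition number does not provide one. If $T$ is twice the cyclic shift of order $n$, then $\|T\|=2$ and $\|(I-T)^{-1}\|=1$. Yet GMRES for $I-T$, with a coordinate vector as initial residual, stays above $\sqrt3/2$ for $n-1$ steps, because the spectrum surrounds the point $1$. The arcs of~\cite{LV} avoid this: they leave a gap around the real axis. This observation leads to three questions:
\begin{itemize}
\item Is the gap present for every linear-quadratic problem, even when the time PSM diverges?
\item How fast is the Krylov accelerated time PSM in the worst case?
\item When is the iteration stable without acceleration?
\end{itemize}

Theorem~\ref{thm:mono} answers the first question positively for all tracking problems with bounded local solution operators. If $\|(I-T)^{-1}\|\le K$ on every time window, then $\|(\mu I-T)^{-1}\|\le K$ for all real $\mu$ with $|\mu|\ge1$. If also $\|T\|\le\Lambda$, the spectrum therefore lies in a disk of radius $\Lambda$ with two slots of half-width $1/K$. Our main result, Theorem~\ref{thm:main}, shows for $K\ge2$ and $\Lambda\ge1$ that this slotted disk gives the exact worst-case convergence factor of GMRES. Up to absolute constants, each further digit costs
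\[
K\Lambda\,\exp\Big(\frac\pi2K(\Lambda-1)\Big)
\]
iterations in the worst case. Direct sums of scalar modes are extremal, so nonnormality, noncommuting operators and time-dependent coefficients cannot worsen the factor. Corollary~\ref{cor:pde} deduces weak scalability for autonomous stabilizable and detectable systems with bounded control and observation. These include unstable and hyperbolic equations. Theorem~\ref{thm:passive} relates the third question to passivity, and settles it for two classes of finite-dimensional systems. Theorem~\ref{thm:nonlinear} is a local result for nonlinear problems under hypotheses like those of~\cite{NSAZ}, in which a fixed extrapolation takes the place of the overlap.

Section~\ref{sec:2} describes the problem and the iteration matrix. Section~\ref{sec:3} contains the analysis, Section~\ref{sec:4} applies it to three equations, and Section~\ref{sec:5} concludes.

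\section{Model problem}\label{sec:2}
Let $X$, $U$ and $Z$ be real Hilbert spaces of states, controls and observations. Given a target $\hat z$ and $\nu>0$, we minimize
\begin{equation}\label{eq:ocp}
\frac12\int_0^{t_N}\big(\nu^{-1/2}|Cy-\hat z|^2+\nu^{1/2}|u|^2\big)\,dt
\quad\text{subject to}\quad \dot y+Ay=Bu,\quad y(0)=y_0 .
\end{equation}
This is the usual tracking functional divided by $\sqrt\nu$. The division only rescales the adjoint state, and corresponds to the diagonal scaling used in~\cite{LV}. The optimality system is
\begin{equation}\label{eq:opt}
\dot y+Ay=\nu^{-1/2}BB^*p,\qquad \dot p-A^*p=\nu^{-1/2}C^*(Cy-\hat z),
\end{equation}
with $y(0)=y_0$ and $p(t_N)=0$.

\subsection{Time domain decomposition}
Let $0=t_0<\dots<t_N$ with $N\ge2$. Put $y_n=y(t_n)$, and let $u_n$, $z_n$, $\hat z_n$ be the restrictions of $\nu^{1/4}u$, $\nu^{-1/4}Cy$, $\nu^{-1/4}\hat z$ to $(t_{n-1},t_n)$, measured in $L^2$. Then~\eqref{eq:ocp} becomes
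\begin{equation}\label{eq:sampled}
\min\ \frac12\sum_{n=1}^N\big(|z_n-\hat z_n|^2+|u_n|^2\big),\qquad
\begin{aligned}y_n&=\Phi_ny_{n-1}+\cB_nu_n,\\ z_n&=\cC_ny_{n-1}+\cD_nu_n.\end{aligned}
\end{equation}
From now on, a \emph{problem} is any system~\eqref{eq:sampled} in which $\Phi_n,\cB_n,\cC_n,\cD_n$ are bounded operators between real Hilbert spaces. This covers time-dependent coefficients, unequal intervals, well-posed boundary control and observation, and one-step schemes in the discretize-then-optimize approach. A problem is \emph{autonomous} if it comes from~\eqref{eq:ocp} with constant $A,B,C$ and $t_n=n\Delta t$. We write $|\cdot|$ for the norms of the individual spaces, and $\|\cdot\|$ for Euclidean norms of sequences and for operator norms.

\subsection{Time parallel Schwarz method}
The local problem on the $n$-th interval has an initial state $\xi$ and a final adjoint state $\eta$ as data. It minimizes $\frac12|z-\hat z_n|^2+\frac12|u|^2-\ip{\eta}{\cB_nu}$, and its unique solution satisfies
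\begin{equation}\label{eq:local}
z=\cC_n\xi+\cD_nu,\qquad u=\cB_n^*\eta-\cD_n^*(z-\hat z_n).
\end{equation}
It returns the final state and the initial adjoint state,
\begin{equation}\label{eq:out}
\xi^+=\Phi_n\xi+\cB_nu,\qquad \eta^-=\Phi_n^*\eta-\cC_n^*(z-\hat z_n).
\end{equation}
The time PSM acts on the interface vector $x=(y_n,p_n)_{n=1}^{N-1}$. It solves all local problems in parallel with $(\xi,\eta)=(y_{n-1},p_n)$, where $y_0$ is given and $p_N=0$. It then replaces the interface values $y_n$ and $p_{n-1}$ by $\xi^+$ and $\eta^-$. The fixed point equations are the optimality conditions of~\eqref{eq:sampled}.

\subsection{Iteration matrix}
For $\hat z_n=0$, eliminating $u$ and $z$ gives
\[
\begin{pmatrix}\xi^+\\ \eta^-\end{pmatrix}=\Theta_n\begin{pmatrix}\xi\\ \eta\end{pmatrix},\qquad
\Theta_n=\begin{pmatrix}\Psi_n&G_n\\-H_n&\Psi_n^*\end{pmatrix},
\]
where
\begin{equation}\label{eq:PGH}
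\begin{gathered}
\Psi_n=\Phi_n-\cB_n(I+\cD_n^*\cD_n)^{-1}\cD_n^*\cC_n,\\
G_n=\cB_n(I+\cD_n^*\cD_n)^{-1}\cB_n^*\ge0,\qquad H_n=\cC_n^*(I+\cD_n\cD_n^*)^{-1}\cC_n\ge0 .
\end{gathered}
\end{equation}
From \eqref{eq:local} and \eqref{eq:out} we also obtain
\begin{equation}\label{eq:energy}
|u|^2+|z|^2=\ip{\xi^+}{\eta}-\ip{\xi}{\eta^-}=\ip{G_n\eta}{\eta}+\ip{H_n\xi}{\xi}.
\end{equation}
We order $x$ as $(y,p)$. The time PSM is then $x\mapsto Tx+b$, where $b$ contains the data and
\begin{equation}\label{eq:T}
T=\begin{pmatrix}W&G\\-H&W^*\end{pmatrix},\qquad
\begin{gathered}(Wy)_1=0,\quad (Wy)_n=\Psi_ny_{n-1},\\ G=\diag(G_n),\quad H=\diag(H_{n+1}).\end{gathered}
\end{equation}
Each interface value is an input of one local problem and an output of one. Hence
\begin{equation}\label{eq:normT}
\|T\|\le\max_n\|\Theta_n\| .
\end{equation}
For $1\le i\le j<N$, let $T_{[i,j]}$ be the compression of $T$ to the interfaces $i,\dots,j$. It is the iteration matrix on the time window $(t_{i-1},t_{j+1})$. We set
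\[
\kappa(\mu):=\max_{1\le i\le j<N}\|(\mu I-T_{[i,j]})^{-1}\| .
\]
For an autonomous problem, this is a maximum over the horizons with at most $N$ intervals.

The accelerated method is GMRES applied to $(I-T)x=b$. Each step costs one Schwarz iteration. The residuals satisfy $\|r^k\|=\min\|q(T)r^0\|$, where the minimum is over real polynomials of degree at most $k$ with $q(1)=1$. The interface error is at most $\kappa(1)\|r^k\|$.

\subsection{Scalar modes}\label{sec:modes}
Consider the autonomous problem with $X=U=Z=\mathbb R$, $A=\lambda$ and $B=C\ne0$. Put $\gamma=B^2/\sqrt\nu$ and $\sigma=\sqrt{\lambda^2+\gamma^2}$. Solving~\eqref{eq:opt} gives $\Psi_n=\psi$ and $G_n=H_n=\varepsilon$, with
\begin{equation}\label{eq:mode}
\begin{gathered}
\psi=\frac{\sigma}{\sigma\cosh(\sigma\Delta t)+\lambda\sinh(\sigma\Delta t)},\qquad
\varepsilon=\frac{\gamma\psi}{\sigma}\sinh(\sigma\Delta t),\\
1+\psi^2+\varepsilon^2=2\psi\cosh(\sigma\Delta t).
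\end{gathered}
\end{equation}
For $B=1$ and $\lambda>0$, these are the modes of~\cite{LV}. If all real $\lambda$ and all $\gamma>0$ are allowed, every pair $\psi,\varepsilon>0$ occurs. Indeed, define $\sigma>0$ by the last identity in~\eqref{eq:mode}, and take
\[
\lambda=\frac{\sigma(1-\psi^2-\varepsilon^2)}{2\psi\sinh(\sigma\Delta t)},\qquad
\gamma=\frac{\sigma\varepsilon}{\psi\sinh(\sigma\Delta t)} .
\]
Then $\lambda^2+\gamma^2=\sigma^2$ and~\eqref{eq:mode} holds.

On any window, $L=I-W$ satisfies $(I-T)^*(I-T)=\diag(\varepsilon^2+L^*L,\ \varepsilon^2+LL^*)$, and the singular values of $L$ are at least $\max\{1-\psi,0\}$. With $\Gamma:=(-\infty,-1]\cup[1,\infty)$, this and~\eqref{eq:normT} give
\begin{equation}\label{eq:modebounds}
\|T\|\le|\psi+i\varepsilon|,\qquad \kappa(1)\le\frac1{\dist(\psi+i\varepsilon,\Gamma)} .
\end{equation}

\section{Scalability analysis}\label{sec:3}
We first control the resolvent of $T$ on $\Gamma$, and then turn this information into matching upper and lower bounds for GMRES. The last three subsections treat autonomous evolution equations, the unaccelerated iteration and nonlinear problems.

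\subsection{Analysis of the resolvent on the real axis}
For real $\mu>1$, the equation $(\mu I-T)x=b$ is again an optimality system, in which the state is divided by $\mu$ at each interface. This amounts to discounting the cost, and a discounted cost is a positive combination of undiscounted costs on shorter horizons. To use this classical fact without losing a constant, we describe a spectral gap by the positivity of Schur complements, as in the min-max principle of~\cite{DES}.

\begin{theorem}\label{thm:mono}
For every problem~\eqref{eq:sampled}, the function $\kappa$ is finite and even on $\mathbb R\setminus\{0\}$, and nonincreasing on $(0,\infty)$. In particular,
\[
\|(\mu I-T)^{-1}\|\le\kappa(1)\qquad\text{for all }\mu\in\Gamma .
\]
\end{theorem}

\begin{proof}
The isometry $(y_n,p_n)\mapsto(-1)^n(y_n,-p_n)$ conjugates $T_{[i,j]}$ to $-T_{[i,j]}$. So $\kappa$ is even, and we may take $\mu>0$.

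Fix a window $[i,j]$, restrict $W,G,H$ to it, and put $L=\mu I-W$. Since $W$ is nilpotent, $L$ is invertible. The Schur complement of $L$ in $\mu I-T_{[i,j]}$ is $L^*(I+L^{-*}HL^{-1}G)$. It is invertible, because a product of two nonnegative operators has nonnegative spectrum. Thus $\kappa(\mu)<\infty$. Exchanging the two block rows of $\mu I-T_{[i,j]}$ gives the self-adjoint operator
\begin{equation}\label{eq:M}
M=\begin{pmatrix}H&L^*\\L&-G\end{pmatrix},\qquad \|M^{-1}\|=\|(\mu I-T_{[i,j]})^{-1}\| .
\end{equation}
For $s>0$, the operators $M-s$ and $M+s$ are invertible exactly when
\[
Q^+(s):=H-s+L^*(G+s)^{-1}L\quad\text{and}\quad Q^-(s):=G-s+L(H+s)^{-1}L^*
\]
are, respectively. Both are coercive for small $s$, since $L$ is invertible. They depend continuously on $s$ in norm, so they remain coercive as long as they remain invertible. Therefore, for $\delta>0$,
\begin{equation}\label{eq:crit}
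\|M^{-1}\|\le1/\delta\iff Q^+(s)\text{ and }Q^-(s)\text{ are coercive for all }s\in(0,\delta).
\end{equation}
With $y_{i-1}=p_{j+1}=0$, the quadratic forms are
\begin{align*}
\ip{Q^+y}{y}&=\sum_{n=i}^j\Big(\ip{(H_{n+1}-s)y_n}{y_n}+\big|(G_n+s)^{-1/2}(\mu y_n-\Psi_ny_{n-1})\big|^2\Big),\\
\ip{Q^-p}{p}&=\sum_{n=i}^j\Big(\ip{(G_n-s)p_n}{p_n}+\big|(H_{n+1}+s)^{-1/2}(\mu p_n-\Psi_{n+1}^*p_{n+1})\big|^2\Big).
\end{align*}

Now let $0<\mu_0<\mu$, $\theta=\mu/\mu_0$ and $0<s<1/\kappa(\mu_0)$. Given $y$, put $v_n=\theta^ny_n$ and
\[
a_n=\ip{(H_{n+1}-s)v_n}{v_n}+\big|(G_n+s)^{-1/2}(\mu_0v_n-\Psi_nv_{n-1})\big|^2 .
\]
The partial sum $S_m=a_i+\dots+a_m$ is the form of $Q^+(s)$ for the parameter $\mu_0$ and the window $[i,m]$. By~\eqref{eq:crit}, $S_m\ge0$ for every $m$, and $S_j\ge c\|v\|^2$ for some $c>0$ independent of $y$. We have $\mu y_n-\Psi_ny_{n-1}=\theta^{1-n}(\mu_0v_n-\Psi_nv_{n-1})$ and $\theta>1$. For the parameter $\mu$, summation by parts thus gives
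\[
\ip{Q^+y}{y}\ge\sum_{n=i}^j\theta^{-2n}a_n=\theta^{-2j}S_j+\sum_{m=i}^{j-1}\big(\theta^{-2m}-\theta^{-2m-2}\big)S_m\ge c\,\theta^{-2j}\|v\|^2 .
\]
Hence $Q^+(s)$ is coercive. The form of $Q^-$ has the same structure with the indices reversed. The same argument, with $v_n=\theta^{-n}p_n$ and the windows $[m,j]$, shows that $Q^-(s)$ is coercive. By~\eqref{eq:crit}, $\|M^{-1}\|\le\kappa(\mu_0)$. The window was arbitrary, so $\kappa(\mu)\le\kappa(\mu_0)$.
\end{proof}

\subsection{Analysis based on Faber polynomials}
\begin{definition}\label{def:E}
For $K\ge2$ and $\Lambda\ge1$, let $\mathcal P(K,\Lambda)$ be the class of all problems~\eqref{eq:sampled}, with any number of intervals, for which $\kappa(1)\le K$ and $\|T\|\le\Lambda$. Define the slotted disk
\[
E:=\{\mu\in\mathbb C:\ |\mu|\le\Lambda,\ \dist(\mu,\Gamma)\ge1/K\}.
\]
Let $\varphi$ map the exterior of $E$ conformally onto the exterior of the unit disk, with $\varphi(\infty)=\infty$ and $\varphi'(\infty)>0$. Set $\rho=\rho(K,\Lambda):=1/\varphi(1)$.
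\end{definition}

We write $\delta=1/K$. The boundary of $E$ is a piecewise smooth Jordan curve. It consists of two arcs of the circle $|\mu|=\Lambda$ and the \emph{walls} of two slots, on which $\dist(\mu,\Gamma)=\delta$. The walls have total length at most $2\pi\delta+4(\Lambda-1)$. The set $E$ is symmetric about both axes and does not meet $[1,\infty)$, so $0<\rho<1$.

By Theorem~\ref{thm:mono} and a Neumann series, $E$ contains the spectrum of every iteration matrix in $\mathcal P(K,\Lambda)$. Since $T$ need not be normal, we require more than this inclusion. The next lemma adapts the double layer argument of Beckermann~\cite{Be}, which Beckermann and Crouzeix~\cite{BC} extended to certain nonconvex sets.

\begin{lemma}\label{lem:faber}
For $K\ge2$, $\Lambda\ge1$ and $k\ge1$, there is a real polynomial $q_k$ of degree at most $k$, with $q_k(1)=1$, such that
\[
\|q_k(T)\|\le\big(9+3K(\Lambda-1)\big)\rho^k
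\]
for every operator $T$ on a Hilbert space with $\|T\|\le\Lambda$ and $\sup_{\mu\in\Gamma}\|(\mu I-T)^{-1}\|\le K$.
\end{lemma}

\begin{proof}
We complexify the space and write $\Re Y=(Y+Y^*)/2$. Assume first that both hypotheses on $T$ are strict, so that its spectrum lies in the interior of $E$. Let $F_k$ be the Faber polynomial of $E$, that is, the polynomial part of $\varphi^k$ at infinity. It has real coefficients by symmetry. The map $\varphi$ extends continuously to $\partial E$, where $|\varphi|=1$. Let $\mathbf n$ be the outer unit normal of $E$, so that $d\zeta=i\mathbf n\,|d\zeta|$. Cauchy's theorem in the exterior of $E$ gives
\[
F_k(T)=\frac1{2\pi}\int_{\partial E}\varphi^k\,\mathbf n(\zeta-T)^{-1}|d\zeta|,\qquad
0=\frac1{2\pi}\int_{\partial E}\varphi^{-k}\,\mathbf n(\zeta-T)^{-1}|d\zeta| .
\]
Add the adjoint of the second identity to the first. With $V(\zeta):=\frac1\pi\Re[\mathbf n(\zeta-T)^{-1}]$, we obtain the first of the identities
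\[
F_k(T)=\int_{\partial E}\varphi^kV\,|d\zeta|,\qquad \int_{\partial E}V\,|d\zeta|=2I,
\]
and the second is Cauchy's formula.

Recall that $\Re(I-Y)^{-1}\ge\frac12$ when $\|Y\|<1$. On the outer circle, $\mathbf n(\zeta-T)^{-1}=\Lambda^{-1}(I-T/\zeta)^{-1}$, so $V\ge0$. On a wall, the point $\mu=\zeta+\delta\mathbf n$ belongs to $\Gamma$. Then $Y=\delta\mathbf n(\mu-T)^{-1}$ has norm less than one, and
\[
\mathbf n(\zeta-T)^{-1}=K\big((I-Y)^{-1}-I\big),\qquad\text{so that}\qquad V\ge-\frac K{2\pi}.
\]
Let $v=K/(2\pi)$ on the walls and $v=0$ elsewhere. Then $V+v\ge0$ and $v_0:=\int v\,|d\zeta|\le1+\frac2\pi K(\Lambda-1)$. By the Cauchy--Schwarz inequality, $\int\varphi^k(V+v)|d\zeta|$ has norm at most $2+v_0$. Hence
\[
\|F_k(T)\|\le2+2v_0\le c_1:=4+\frac4\pi K(\Lambda-1).
\]
This applies in particular to scalars in the interior of $E$, so $|F_k|\le c_1$ on $E$. The function $\varphi^k-F_k$ is holomorphic outside $E$ and vanishes at infinity. By the maximum principle, $|\varphi(1)^k-F_k(1)|\le c_1+1$. The polynomial
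\[
q_k:=\rho^k\big(F_k+\varphi(1)^k-F_k(1)\big)
\]
therefore satisfies $q_k(1)=1$ and $\|q_k(T)\|\le(2c_1+1)\rho^k$, which implies the claim.

In the general case, apply this with $K'>K$ and $\Lambda'>\Lambda$, and let $(K',\Lambda')$ decrease to $(K,\Lambda)$. The slotted disks decrease to $E$. By Carath\'eodory's kernel theorem their conformal maps converge locally uniformly to $\varphi$, so the factors and the polynomials converge as well.
\end{proof}

\begin{lemma}\label{lem:rho}
For $K\ge2$ and $\Lambda\ge1$,
\[
\frac1{12K\Lambda}\,e^{-\frac\pi2K(\Lambda-1)}\le\log\frac1\rho\le\frac3{K\Lambda}\,e^{-\frac\pi2K(\Lambda-1)} .
\]
\end{lemma}

\begin{proof}
Let $g=\log|\varphi|$ outside $E$ and $g=0$ on $E$. This is the Green function of $E$. It is continuous, nonnegative and subharmonic, and $g(1)=\log(1/\rho)$. Put $\omega=\pi K/2$ and $t=\delta/\Lambda\le\frac12$.

For the lower bound, $g(\mu)\ge\log(|\mu|/\Lambda)$ because $E$ lies in the disk of radius $\Lambda$. The rectangle $1<\Re\mu<\Lambda+\delta$, $|\Im\mu|<\delta$ lies outside $E$, and $g\ge\log(1+t)\ge\frac34t$ on its right side. By the maximum principle, in this rectangle
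\[
g(\mu)\ge\frac{3t}4\,\frac{\sinh(\omega(\Re\mu-1))}{\sinh(\omega(\Lambda+\delta-1))}\cos(\omega\Im\mu).
\]
Since $2\sinh(\pi/4)e^{-\pi/2}>\frac13$, we get $g(1+\delta/2)\ge\frac t4e^{-\omega(\Lambda-1)}$. Harnack's inequality in the disk $|\mu-1|<\delta$ gives $g(1)\ge\frac13g(1+\delta/2)$, which proves the lower bound.

For the upper bound, let $a=\sqrt{\Lambda^2-\delta^2}$. The set $E$ contains the two arcs $|\mu|=\Lambda$, $|\Re\mu|\le a$. So $g$ is at most their Green function, which is
\[
\frac12\log\frac{|\mu|}\Lambda+\frac12\log\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{\mu+\Lambda^2/\mu}{2a},
\]
with the root chosen so that the last modulus is at least one. On the circle $|\mu|=\Lambda$, this is at most $\frac12\operatorname{arcosh}(\Lambda/a)=\frac12\operatorname{artanh}t\le0.55\,t$. Hence $g\le0.55\,t$ on the whole disk.

The rectangle $|\Re\mu|\le a$, $|\Im\mu|\le\delta$ lies in this disk, and $g$ vanishes on its horizontal sides. In a half-strip of half-width $\delta$, the harmonic measure of the end, seen from a point of the axis at distance $d$, is $\frac4\pi\arctan e^{-\omega d}$. If $a>1$, comparison with one half-strip for each vertical side gives
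\[
g(1)\le0.55\,t\cdot\frac8\pi\,e^{-\omega(a-1)} .
\]
If $a\le1$, this follows from $g(1)\le0.55\,t$. Finally, $\omega(\Lambda-a)=\frac\pi2\delta/(\Lambda+a)<\frac12$ and $0.55\cdot\frac8\pi\sqrt e<3$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K\ge2$, $\Lambda\ge1$ and $k\ge1$. The residuals of the GMRES accelerated time PSM satisfy
\begin{equation}\label{eq:main}
\rho^k\ \le\ \sup_{\mathcal P(K,\Lambda)}\ \sup_{r^0\ne0}\frac{\|r^k\|}{\|r^0\|}\ \le\ \big(9+3K(\Lambda-1)\big)\rho^k ,
\end{equation}
where $\rho=\rho(K,\Lambda)$ obeys the bounds of Lemma~\ref{lem:rho}. For any prescribed $\nu$ and $\Delta t$, the lower bound remains true if the supremum is restricted to finite-dimensional autonomous problems with diagonal matrices $A$ and $B=C$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:mono} and Lemma~\ref{lem:faber}.

For the lower bound, we combine the scalar modes with the minimax argument used for normal matrices in~\cite{GG}. Fix $\theta\in(0,1)$. The points of $E$ with nonzero real part and positive imaginary part are dense in $E\cap\{\Im\mu\ge0\}$. The real polynomials of degree at most $k$ form a finite-dimensional space. By compactness of its unit sphere, there are finitely many such points $\mu_1,\dots,\mu_J$ with
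\[
\max_j|q(\mu_j)|\ge\theta\max_E|q|\qquad\text{for all real $q$ of degree at most $k$.}
\]
If $q(1)=1$, the maximum principle for $q/\varphi^k$ gives $\max_E|q|\ge\rho^k$. The function $\sum_jw_j|q(\mu_j)|^2$ is convex in $q$ and linear in $w$. By the minimax theorem, there are weights $w_j\ge0$ with sum one such that
\begin{equation}\label{eq:weights}
\sum_jw_j|q(\mu_j)|^2\ge\theta^2\rho^{2k}\qquad\text{for all such $q$ with }q(1)=1 .
\end{equation}

Write $\mu_j=s_j\psi_j+i\varepsilon_j$ with $s_j=\pm1$ and $\psi_j,\varepsilon_j>0$. By Section~\ref{sec:modes}, there is a scalar mode with coefficients $\psi_j,\varepsilon_j$. Since $\psi_j+i\varepsilon_j\in E$, the bounds~\eqref{eq:modebounds} show that the direct sum of these $J$ modes belongs to $\mathcal P(K,\Lambda)$ for every $N$.

In the $j$-th mode, identify the pair $(y_n,p_n)$ with $y_n-ip_n\in\mathbb C$. Since $I-T$ is invertible, we can choose the initial guess so that $r^0_n=s_j^n\sqrt{w_j}$ in this mode. By~\eqref{eq:T}, if a sequence is proportional to $s_j^n$ at three consecutive interfaces, then $T$ multiplies its middle entry by $\mu_j$. Consequently $(q(T)r^0)_n=q(\mu_j)r^0_n$ for $k<n<N-k$. Summing over these $n$ and over $j$, and using~\eqref{eq:weights}, we find
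\[
\|r^k\|^2\ge\frac{N-1-2k}{N-1}\,\theta^2\rho^{2k}\|r^0\|^2 .
\]
Let $N\to\infty$ and then $\theta\to1$.
\end{proof}

The polynomials of Lemma~\ref{lem:faber} depend only on $K$, $\Lambda$ and $k$. The upper bound is thus also achieved by a fixed linear combination of the Schwarz iterates, which requires no global communication.

A bound on $\kappa(1)$ is necessary for such a combination to work. Suppose that $q(1)=1$ and $\|q(T)\|\le\frac12$ for all horizons of an autonomous problem. Writing $1-q(\mu)=(1-\mu)\tilde q(\mu)$, we get $\|(I-T)^{-1}\|\le2\|\tilde q(T)\|$, which is bounded in $N$ by~\eqref{eq:normT}.

The lower bound also has a practical consequence. For $\mu=1$, the operator~\eqref{eq:M} is self-adjoint with condition number at most $K(1+\Lambda)$. By the standard estimate, MINRES applied to it needs $O(K\Lambda)$ iterations per digit. So GMRES has the same order when $K(\Lambda-1)$ is bounded. When this quantity is large, exchanging the two block rows before calling the Krylov solver can save an exponential factor.

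\subsection{Autonomous evolution equations}
Assume that $-A$ generates a strongly continuous semigroup, and that $B$ and $C$ are bounded. The system is \emph{stabilizable} and \emph{detectable} if there are bounded operators $\cF$ and $\mathcal O$ such that $-A+B\cF$ and $-A+\mathcal OC$ generate exponentially stable semigroups. Under these hypotheses, Gr\"une, Schaller and Schiela~\cite{GSS} bounded the solution operator of the optimality system uniformly in the horizon. The first part of the next proof is an interface version of their estimate.

\begin{corollary}\label{cor:pde}
Let the system be autonomous, stabilizable and detectable, with bounded $B$ and $C$, and fix $\nu>0$. Then the GMRES accelerated time PSM is weakly scalable for every $\Delta t>0$. If moreover $\|e^{-tA}\|\le e^{\omega_0t}$ for some $\omega_0$, there is a constant $c$ such that
\[
\|r^k\|\le c\,e^{-k\Delta t/c}\|r^0\|\qquad\text{for all $k$, all $N$ and all }\Delta t\le1 .
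\]
\end{corollary}

\begin{proof}
We absorb $\nu^{-1/4}$ into $B$ and $C$. Fix $\tau_0>0$ and let $\Delta t\le\tau_0$. The constants $c\ge1$ and $\alpha>0$ below depend only on the system, $\nu$ and $\tau_0$.

We use~\eqref{eq:crit} with $\mu=1$ on a window $[1,m]$. Given $y$ and $0<s\le\Delta t$, put $v=(G+s)^{-1}Ly$. Then $y_n=\Psi_ny_{n-1}+G_nv_n+sv_n$, with $y_0=0$. Let $(u_n,z_n)$ solve the homogeneous local problem with data $(y_{n-1},v_n)$. By~\eqref{eq:energy},
\[
\|u\|^2+\|z\|^2+s\|v\|^2\le\ip{Hy}{y}+\ip{(G+s)v}{v}=\ip{(Q^+(s)+s)y}{y}.
\]
The local states form a trajectory that starts at zero, solves $\dot y=(-A+\mathcal OC)y+Bu-\mathcal Oz$ between the interfaces, and jumps by $sv_n$ to the value $y_n$ at $t_n$. Variation of constants gives
\[
|y_n|\le c\sum_{j\le n}e^{-\alpha(n-j)\Delta t}\Big(s|v_j|+\sqrt{\Delta t}\,\big(|u_j|+|z_j|\big)\Big).
\]
By Young's convolution inequality and $s\le\Delta t$,
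\[
\|y\|^2\le\frac c{\Delta t^2}\Big(s^2\|v\|^2+\Delta t\big(\|u\|^2+\|z\|^2\big)\Big)\le\frac c{\Delta t}\ip{(Q^+(s)+s)y}{y}.
\]
Hence $Q^+(s)$ is coercive for $s<\Delta t/c$.

The substitution $(y,p)(t)\mapsto(p,-y)(-t)$ turns the homogeneous system~\eqref{eq:opt} into that of $(A^*,C^*,B^*)$. This dual system has local operators $(\Psi_n^*,H_n,G_n)$, so its $Q^+$ is our $Q^-$ with the indices reversed. It is detectable because the original system is stabilizable. Thus $Q^-(s)$ is also coercive for $s<\Delta t/c$, and $\kappa(1)\le c/\Delta t$ for all $N$.

Next, $\|\cB_n\|,\|\cC_n\|\le c\sqrt{\Delta t}$. By \eqref{eq:PGH} and \eqref{eq:normT}, $\|T\|\le\|e^{-\Delta tA}\|+c\Delta t$. So $K$ and $\Lambda$ can be chosen independently of $N$, and Theorem~\ref{thm:main} proves the first claim. Under the additional hypothesis, we can take $K=2c/\Delta t$ and $\Lambda=1+c\Delta t$ for $\Delta t\le1$. Then $K(\Lambda-1)$ is bounded, and Lemma~\ref{lem:rho} proves the second claim.
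\end{proof}

Since information moves by one interval per iteration, the second bound says that each digit costs no more iterations than are needed to cross a time window of fixed length.

\subsection{The iteration without acceleration}
A problem is \emph{passive}, in the sense of~\cite{Wi}, if controls and observations belong to the same space and
\begin{equation}\label{eq:passive}
|\Phi_n\xi+\cB_nu|^2-|\xi|^2\le2\ip{u}{\cC_n\xi+\cD_nu}\qquad\text{for all }n,\ \xi,\ u .
\end{equation}
For~\eqref{eq:ocp}, this holds for every $\nu$ and every partition if $-A$ generates a contraction semigroup and $C=B^*$ is bounded. For an autonomous system, we call the time PSM \emph{unconditionally stable} if $\sup_{N,k}\|T^k\|<\infty$ for every $\nu$ and every $\Delta t$. A transfer function is \emph{positive real} if it is holomorphic with nonnegative real part in the open right half-plane.

\begin{theorem}\label{thm:passive}
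Every passive problem satisfies $\|T\|\le1$. For autonomous systems with $\dim X<\infty$, the following hold.
\begin{itemize}
\item[(a)] If $B=C=I$, the time PSM is unconditionally stable if and only if $A+A^*\ge0$.
\item[(b)] If $U=Z=\mathbb R$ and the system is controllable and observable, the time PSM is unconditionally stable if and only if $P$ or $-P$ is positive real, where $P(s)=C(s+A)^{-1}B$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a homogeneous local solution of a passive problem. By~\eqref{eq:passive}, $|\xi^+|^2\le|\xi|^2+2\ip uz$. Put $\xi'=\Phi_n\eta^-+\cB_nz$ and $z'=\cC_n\eta^-+\cD_nz$. By \eqref{eq:local}, \eqref{eq:out}, and~\eqref{eq:passive} applied to $(\eta^-,z)$,
\[
2|\eta^-|^2+2\ip uz=2\ip{\xi'}{\eta}-2\ip{z'}{z}\le|\eta|^2+|\xi'|^2-2\ip{z'}{z}\le|\eta|^2+|\eta^-|^2 .
\]
Adding the two inequalities gives $\|\Theta_n\|\le1$, and hence $\|T\|\le1$.

This proves sufficiency in (a). In (b), changing the sign of $C$ does not change $T$. By the positive real lemma~\cite{Wi}, a controllable and observable realization of a strictly proper positive real function satisfies $A+A^*\ge0$ and $C=B^*$ in suitable coordinates. This change of coordinates conjugates $T$ by a block diagonal matrix whose blocks do not depend on $N$. Sufficiency follows.

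For necessity, apply $T^k$ to an interface vector that is constant in $n$. Away from the ends, it acts as $\Theta_1^k$. Letting $N\to\infty$ shows that $\Theta_1$ is power bounded. As $\Delta t\to0$,
\[
\Theta_1=I+\Delta t\,\mathcal M+O(\Delta t^2),\qquad
\mathcal M=\begin{pmatrix}-A&\nu^{-1/2}BB^*\\-\nu^{-1/2}C^*C&-A^*\end{pmatrix}.
\]
Thus $\mathcal M$ has no eigenvalue with positive real part, for any $\nu$.

In case (a), $\det(s-\mathcal M)=\det\big((s+A)(s+A^*)+\nu^{-1}\big)$. For $s=i\nu^{-1/2}+\zeta$, this vanishes exactly when
\[
\det\big(2\zeta+A+A^*-i\sqrt\nu\,(\zeta+A)(\zeta+A^*)\big)=0 .
\]
If $A+A^*$ had a negative eigenvalue, Hurwitz's theorem would give a root with $\Re\zeta>0$ for small $\nu$, a contradiction.

In case (b), letting $\nu\to\infty$ shows that $s+A$ is invertible for $\Re s>0$. There, $\det(s-\mathcal M)=\det(s+A)^2\,(1+P(s)^2/\nu)$. Since $\nu$ is arbitrary, $P$ takes no nonzero imaginary value in the right half-plane. As $P$ is not constant, the image of this half-plane is open and connected. It therefore misses the whole imaginary axis and lies on one side of it.
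\end{proof}

For passive problems the exponential in Lemma~\ref{lem:rho} disappears, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:passiverate}
\|r^k\|\le9\,e^{-k/(12K)}\|r^0\|\qquad\text{whenever }K\ge\max\{2,\kappa(1)\}.
\end{equation}

\subsection{Nonlinear problems}
Consider, in Hilbert spaces, the possibly nonconvex problem
\[
\min\sum_{n=1}^N\ell_n(y_{n-1},u_n),\qquad y_n=f_n(y_{n-1},u_n),\qquad y_0\text{ given}.
\]
Let $(\bar y,\bar u,\bar p)$ be a feasible stationary point. This means that $\bar p_N=0$ and that the gradient of $\ell_n-\ip{\bar p_n}{f_n}$ at $(\bar y_{n-1},\bar u_n)$ equals $(-\bar p_{n-1},0)$. Let $d_n$ be the Hessian form of this function at that point, and let $(\Phi_n,\cB_n)$ be the derivative of $f_n$. A \emph{linearized trajectory} satisfies $y_0=0$ and $y_n=\Phi_ny_{n-1}+\cB_nu_n$. We assume that, for some $c_0\ge1$:
\begin{itemize}
\item[(A1)] $|\bar y_n|,|\bar p_n|\le c_0$. On the ball of radius $1/c_0$ about $(\bar y_{n-1},\bar u_n)$, the maps $\ell_n$ and $f_n$ are $C^3$, with derivatives of orders one to three bounded by $c_0$.
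\item[(A2)] There are operators $\cF_n$ with $\|\cF_n\|\le c_0$ and
\[
\|(\Phi_n+\cB_n\cF_n)\cdots(\Phi_{m+1}+\cB_{m+1}\cF_{m+1})\|\le c_0e^{-(n-m)/c_0}\quad\text{for }m<n.
\]
\item[(A3)] Every linearized trajectory satisfies
\[
\sum_{n=1}^Nd_n(y_{n-1},u_n)\ge c_0^{-1}\sum_{n=1}^N\big(|y_{n-1}|^2+|u_n|^2\big).
\]
\end{itemize}
As in~\cite{NSAZ}, we add a quadratic terminal penalty to the local problems. Let $\beta_n=\beta$ for $n<N$ and $\beta_N=0$, and put
\[
h_n(\xi,u,\eta)=\ell_n(\xi,u)+\frac{\beta_n}2|f_n(\xi,u)|^2-\frac\beta2|\xi|^2-\ip{\eta}{f_n(\xi,u)} .
\]
The local problem finds the minimizer $u$ of $h_n(\xi,\cdot,\eta)$ near $\bar u_n$, and returns $\xi^+=f_n(\xi,u)$ and $\eta^-=-\nabla_\xi h_n$. This defines a nonoverlapping Schwarz map $\mathcal S$, which passes $y$ forward and the Robin quantity $p+\beta y$ backward. The interface vector of the stationary point is $\bar x=(\bar y_n,\bar p_n+\beta\bar y_n)_{n=1}^{N-1}$. We write $\|x\|_\infty=\max_n|x_n|$.

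\begin{theorem}\label{thm:nonlinear}
Assume {\rm(A1)--(A3)}. There are $\beta,R>0$, an integer $k$, and real numbers $\alpha_0,\dots,\alpha_k$ with sum one, all depending only on $c_0$, with the following property. If $\|x-\bar x\|_\infty\le R$, the first $k$ Schwarz iterates of $x$ are well defined and
\[
\Big\|\sum_{j=0}^k\alpha_j\mathcal S^j(x)-\bar x\Big\|_\infty\le\frac12\|x-\bar x\|_\infty .
\]
\end{theorem}

\begin{proof}
All constants depend only on $c_0$. At the stationary point, $\nabla_uh_n=0$ and $-\nabla_\xi h_n=\bar p_{n-1}+\beta\bar y_{n-1}$. The Hessian form of $h_n$ in $(\xi,u)$ is
\[
\tilde d_n(\xi,u)=d_n(\xi,u)+\beta_n|\Phi_n\xi+\cB_nu|^2-\beta|\xi|^2 .
\]
Continue a linearized trajectory beyond the index $m$ by $u_n=\cF_ny_{n-1}$. By (A1) and (A2), we can fix $\beta$ so that $\sum_{n>m}d_n\le\beta|y_m|^2$ for every such continuation. The penalties telescope, so (A3) gives
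\begin{equation}\label{eq:partial}
\sum_{n\le m}\tilde d_n=\sum_{n\le m}d_n+\beta_m|y_m|^2\ge c_0^{-1}\sum_{n\le m}\big(|y_{n-1}|^2+|u_n|^2\big)\qquad(m\le N).
\end{equation}
Taking $u_n=0$ for $n<m$ yields $\tilde d_m(0,u)\ge|u|^2/c_0$. By the implicit function theorem, $\mathcal S$ is defined on a $\|\cdot\|_\infty$-ball of fixed radius about $\bar x$, has bounded first and second derivatives there, and fixes $\bar x$. Its derivative $T$ at $\bar x$ has the form~\eqref{eq:T}, with $H$ possibly indefinite, and $\|T\|\le\Lambda$ for a constant $\Lambda\ge1$.

Let $1\le\mu\le\Lambda+1$. The equation $(\mu I-T)(y,\eta)=(e,e')$ is the optimality system, with multiplier $\eta$ and with $u$ eliminated, of
\[
\min\ \frac12\sum_{n=1}^N\tilde d_n(y_{n-1},u_n)-\ip{e'}{y},\qquad \mu y_n=\Phi_ny_{n-1}+\cB_nu_n+e_n\quad(n<N),
\]
where $y_0=0$. By (A2), the choice $u_n=\cF_ny_{n-1}$ gives a uniformly bounded right inverse of the constraint. If $e=0$, the pairs $\mu^{n-1}(y_{n-1},u_n)$ form a linearized trajectory. Apply~\eqref{eq:partial} to it and sum by parts with the nonincreasing weights $\mu^{-2(n-1)}$. This shows that $\sum_n\tilde d_n$ is coercive on the kernel of the constraint, with constant $1/c_0$. By Brezzi's theorem~\cite{Br}, these two properties imply that the optimality system has a uniformly bounded inverse. Thus $\|(\mu I-T)^{-1}\|\le K$ for a constant $K\ge2$. The bound also holds for $\mu>\Lambda+1$ by a Neumann series, and for $\mu\le-1$ by the symmetry used in Theorem~\ref{thm:mono}.

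Lemma~\ref{lem:faber} now applies. The operator $q_k(T)$ only couples interfaces at distance at most $k$. Its norm with respect to $\|\cdot\|_\infty$ is therefore at most $\sqrt{2k+1}\,\|q_k(T)\|$, which is at most $\frac14$ for a suitable $k$. Let $\alpha_j$ be the coefficients of $q_k$. The map $\sum_j\alpha_j\mathcal S^j$ fixes $\bar x$ and has derivative $q_k(T)$ there. Its second derivative is bounded on a ball of fixed radius, so Taylor's formula gives the claim for $R$ small enough.
\end{proof}

\section{Examples}\label{sec:4}

\subsection{Distributed control of the heat equation}
Let $B=C=I$, and let $A$ be self-adjoint with an eigenbasis and smallest eigenvalue $\lambda_1\ge0$. For $\lambda_1>0$ this is the setting of~\cite{LV}. The problem is passive. Each mode has $e^{-\sigma\Delta t}\le\psi<1$, so~\eqref{eq:mode} gives
\[
(1-\psi)^2+\varepsilon^2=2\psi\big(\cosh(\sigma\Delta t)-1\big)\ge\big(1-e^{-\sigma\Delta t}\big)^2 .
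\]
By~\eqref{eq:modebounds}, the estimate~\eqref{eq:passiverate} holds with
\[
K=2+\frac1{\Delta t\sqrt{\lambda_1^2+\nu^{-1}}} .
\]
The bound of~\cite{LV} for the unaccelerated iteration tends to one as $\nu\to0$ or $\lambda_1\to0$. The accelerated method is uniformly convergent in both limits, and in particular it is weakly scalable for Neumann boundary conditions.

\subsection{Unstable and nonsymmetric parabolic equations}
A mode with $\lambda<0$ has $\psi=1-\lambda\Delta t+O(\Delta t^2)>1$ for small $\Delta t$. Then $|1-\theta+\theta(\psi+i\varepsilon)|>1$ for every $\theta>0$. Testing with constant interface vectors shows that no positive relaxation parameter makes the time PSM stable uniformly in $N$. Real positive eigenvalues do not guarantee unconditional stability either: $A=\left(\begin{smallmatrix}1&4\\0&2\end{smallmatrix}\right)$ violates the condition of Theorem~\ref{thm:passive}(a).

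Corollary~\ref{cor:pde} applies in both cases. It also applies to $A=-\Delta+\mathbf b\cdot\nabla+a$ with smooth coefficients and Dirichlet conditions on a smooth, bounded, connected domain, with control and observation on any two nonempty open subsets. Indeed, this equation and its adjoint are null controllable from every such subset~\cite{FI}, which implies stabilizability and detectability~\cite{CZ}.

\subsection{The wave equation}
Consider $\partial_t^2w-\Delta w=\chi_{\Omega_0}u$ with Dirichlet conditions on a smooth bounded domain $\Omega$, and observe $\partial_tw$ on the open set $\Omega_0$. In the energy space $H_0^1(\Omega)\times L^2(\Omega)$, the operator $A$ is skew-adjoint and $C=B^*$, so the problem is passive. If $\Omega_0$ satisfies the geometric control condition, then $-A-BB^*$ generates an exponentially stable semigroup~\cite{BLR}. The proof of Corollary~\ref{cor:pde} then gives~\eqref{eq:passiverate} with $K=c/\Delta t$ for $\Delta t\le1$, where $c$ may depend on $\nu$. The accelerated method is thus weakly scalable although the free dynamics has no dissipation.

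\section{Conclusion}\label{sec:5}
For linear-quadratic tracking problems, the resolvent of the time PSM on the real axis outside $(-1,1)$ is controlled by the conditioning of the interface problems on time windows. The spectrum therefore cannot enclose the point $1$, even when the iteration diverges. This gave the exact worst-case GMRES convergence factor on the class $\mathcal P(K,\Lambda)$, and showed that the scalar modes of~\cite{LV}, extended to arbitrary real eigenvalues and control strengths, are extremal.

The sharpness concerns the whole class. An individual problem may converge much faster, and in general $K$ and $\Lambda$ depend on $\nu$. It remains open to characterize unconditional stability for general systems with several inputs and outputs, and to find a global version of Theorem~\ref{thm:nonlinear}.

\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992), 1024--1065.
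\bibitem{Be} B. Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris 340 (2005), 855--860.
\bibitem{BC} B. Beckermann and M. Crouzeix, \emph{Faber polynomials of matrices for non-convex sets}, Ja\'en J. Approx. 6 (2014), 219--231.
\bibitem{Br} F. Brezzi, \emph{On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers}, RAIRO Anal. Num\'er. 8 (1974), 129--151.
\bibitem{CG} G. Ciaramella and M. J. Gander, \emph{Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I}, SIAM J. Numer. Anal. 55 (2017), 1330--1356.
\bibitem{CL} P.-H. Cocquet and L.-D. Lu, \emph{From PDEs constrained optimization to controllability problems via time domain decomposition}, arXiv:2605.22312.
\bibitem{CZ} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.
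\bibitem{DES} J. Dolbeault, M. J. Esteban and E. S\'er\'e, \emph{On the eigenvalues of operators with gaps. Application to Dirac operators}, J. Funct. Anal. 174 (2000), 208--226.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GK} M. J. Gander and F. Kwok, \emph{Schwarz methods for the time-parallel solution of parabolic control problems}, in Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016, 207--216.
\bibitem{GKS} M. J. Gander, F. Kwok and J. Salomon, \emph{ParaOpt: a parareal algorithm for optimality systems}, SIAM J. Sci. Comput. 42 (2020), A2773--A2802.
\bibitem{GL} M. J. Gander and L.-D. Lu, \emph{Non-overlapping Schwarz methods in time for parabolic optimal control problems}, arXiv:2408.12512.
\bibitem{GG} A. Greenbaum and L. Gurvits, \emph{Max-min properties of matrix factor norms}, SIAM J. Sci. Comput. 15 (1994), 348--358.
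\bibitem{GSS} L. Gr\"une, M. Schaller and A. Schiela, \emph{Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations}, J. Differential Equations 268 (2020), 7311--7341.
\bibitem{Hein} M. Heinkenschloss, \emph{A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems}, J. Comput. Appl. Math. 173 (2005), 169--198.
\bibitem{Kwok} F. Kwok, \emph{On the time-domain decomposition of parabolic optimal control problems}, in Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017, 55--67.
\bibitem{LL} J. E. Lagnese and G. Leugering, \emph{Time-domain decomposition of optimal control problems for the wave equation}, Systems Control Lett. 48 (2003), 229--242.
\bibitem{LV} L.-D. Lu and T. Vanzan, \emph{Weak scalability of time parallel Schwarz methods for parabolic optimal control problems}, arXiv:2603.07768.
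\bibitem{NSAZ} S. Na, S. Shin, M. Anitescu and V. M. Zavala, \emph{On the convergence of overlapping Schwarz decomposition for nonlinear optimal control}, arXiv:2005.06674.
\bibitem{Wi} J. C. Willems, \emph{Dissipative dynamical systems. Part II: Linear systems with quadratic supply rates}, Arch. Rational Mech. Anal. 45 (1972), 352--393.
\bibitem{ZAN} H. Zhao, M. Anitescu and S. Na, \emph{Overlapping Schwarz scheme for linear-quadratic programs in continuous time}, arXiv:2510.04478.
\end{thebibliography}

\end{document}
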